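# A Short Proof of the Greedy Bound for the Transportation Problem with Minimum Quantity Commitment

Claude

*Autonomous unpublished manuscript*

We revisit the transportation problem in which every carrier that is used must receive at least $b$ cargos. Lim, Wang, and Xu (2006) proved that, when the transportation costs form a metric, their greedy heuristic finds a feasible solution costing at most $2b$ times the optimum. We give a short, self-contained proof of this theorem. It bounds the cost charged to an arbitrary set of exactly $b$ cargos and then averages over such sets. For the same heuristic and under the same assumptions, the argument yields the smaller factor $2b-2+1/b$. Instances on a line show that this factor cannot be reduced for this heuristic, for any $b$.

*Key words:* minimum quantity commitment; lower-bounded facility location; greedy heuristic; worst-case analysis

## 1. Introduction

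Let $I$ be a nonempty finite set of carriers and $J$ a finite set of customers. Customer $j$ has an integer number $d_j\ge 0$ of cargos, and carrier $i$ charges $c_{i,j}\ge 0$ for each of them. Given a positive integer $b$, the *transportation problem with minimum quantity commitment* (MQC) asks for nonnegative integers $z_{i,j}$ that solve

$$\min\ \sum_{i\in I}\sum_{j\in J}c_{i,j}z_{i,j} \tag{1}$$

$$\text{s.t.}\quad \sum_{i\in I}z_{i,j}=d_j,\quad\text{for } j\in J, \tag{2}$$

$$\sum_{j\in J}z_{i,j}=0\quad\text{or}\quad\sum_{j\in J}z_{i,j}\ge b,\quad\text{for } i\in I. \tag{3}$$

We assume throughout that $\sum_{j\in J}d_j\ge b$, since otherwise the instance is empty or infeasible.

In the *metric version*, the costs are distances between carriers and customers in a metric space. Apart from nonnegativity, the only property of these costs that we use is

$$c_{k,q}\le c_{k,p}+c_{i,p}+c_{i,q},\quad\text{for } i,k\in I \text{ and } p,q\in J. \tag{4}$$

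Lim, Wang, and Xu (2006) proposed a heuristic, GREEDY, for this problem. At each step it either gives $b$ cargos to a new carrier or gives one cargo to a carrier already in use, whichever is cheapest per cargo.

For example, take $b=2$, carriers at the points $0$ and $4$ of a line, and cargos at $0,0,1,4$. GREEDY starts by giving the two cargos at $0$ to the first carrier. It then gives that carrier the cargo at $1$ for a cost of $1$, because using the second carrier would cost $3/2$ per cargo. The last cargo cannot meet the MQC alone, so it also goes to the first carrier. The total cost is $5$, whereas the optimum is $3$.

The main approximation result of Lim, Wang, and Xu (2006, Theorem 6) is that GREEDY stays within a factor of $2b$ on every metric instance. This paper gives a simpler proof of that theorem, with $2b$ replaced by

$$\rho=2b-2+\frac1b .$$

We discuss earlier work in §2. In §3 we describe GREEDY, prove the guarantee, and state that it is tight. We conclude in §4. The tight instances, which are not needed for the guarantee, are in Appendix A.

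## 2. Literature Review

The metric version is the case of lower-bounded facility location in which opening costs are zero. Guha, Meyerson, and Munagala (2000) and Karger and Minkoff (2000) introduced that problem and gave algorithms that meet a constant fraction of the lower bound. Constant factors with the lower bound fully met were obtained by Svitkina (2010) and by Ahmadian and Swamy (2012), whose factor is $82.6$. Li (2019) treated nonuniform lower bounds. These results concern more elaborate algorithms and give no bound for GREEDY. Armon (2011) studied the min-max version, with minimum quantity $r$. As we recall, that paper also gives a $2r$-approximation for a min-sum version, but we have not had its text available for comparison.

Charging each element the average cost of the step that covers it is familiar from set covering (Chvátal 1979). For uncapacitated facility location, Jain et al. (2003) compared such charges with the cost of serving a set of clients from one facility. Their Lemma 2 uses (4) to bound the charge of a later client through the facility of an earlier one. We use both ideas.

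The closest work, and the only earlier proof of the guarantee for GREEDY that we know, is that of Lim, Wang, and Xu (2006, §5.2 and Appendix C). For each carrier of an optimal solution, they order its cargos by the time at which GREEDY delivers them. They locate the first cargo whose cost is at most the average, bound the charges along an initial segment, and distinguish two cases according to whether that cargo is among the last $b-1$. Each case needs its own cutoff index and its own estimate. They also give an instance with ratio $b-1$.

We keep their charges and the two elementary observations behind their inequalities (41) and (42), which we prove again below. The new step is to apply these observations to an arbitrary set of *exactly* $b$ cargos. For such a set, only the first operation that touches it needs to be examined, and larger sets follow by double counting. The ordering, the initial segment, and the two estimates then become unnecessary.

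## 3. The GREEDY Approximation Heuristic

As in the original description, we split each customer $j$ into $d_j$ customers of unit demand. This preserves (4) and the optimum, and lets us regard $J$ as the set of cargos. GREEDY uses two kinds of operations.

(1) The operation *selection*$(i)$ is available if carrier $i$ is unselected and at least $b$ cargos are undelivered. It selects $i$ and gives it the $b$ undelivered cargos with the smallest costs $c_{i,j}$.

(2) The operation *assignment*$(i)$ is available if $i$ is selected and some cargo is undelivered. It gives $i$ the undelivered cargo with the smallest cost $c_{i,j}$.

The *price* of an operation is its transportation cost divided by the number of cargos it delivers. All ties may be broken arbitrarily.

**Algorithm 1: GREEDY (Lim, Wang, and Xu 2006).**

1. Start with all carriers unselected and all cargos undelivered.
2. While some cargo is undelivered, perform an available operation of least price.
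3. Return the resulting allocation.

**Theorem 1.** *For every integer $b\ge1$ and every metric instance with total demand at least $b$, GREEDY returns a feasible solution whose cost is at most $\rho=2b-2+1/b$ times the optimum. In particular, its cost is at most $2b$ times the optimum.*

**Proof.** A selection is available at the start, and afterward an assignment is available as long as any cargo remains. Hence all cargos are delivered. Each carrier used receives $b$ cargos when it is selected, so the solution is feasible.

Let $f(j)$ be the price of the operation that delivers cargo $j$. The greedy cost is then $\sum_{j\in J}f(j)$. We use the following lemma, which is proved directly below.

**Lemma 1.** *Under (4), for every carrier $i$ and every set $B$ of exactly $b$ cargos,*

$$\sum_{j\in B}f(j)\le\rho\sum_{j\in B}c_{i,j}. \tag{5}$$

Fix an optimal solution, and let $A_i$ be the set of cargos that it gives to carrier $i$. If $A_i$ is nonempty, then $|A_i|\ge b$ by (3), and we add (5) over all $b$-element subsets of $A_i$. Every cargo of $A_i$ lies in the same positive number of these subsets. Dividing by this number gives

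$$\sum_{j\in A_i}f(j)\le\rho\sum_{j\in A_i}c_{i,j}.$$

The nonempty sets $A_i$ partition $J$, so summing over them proves the theorem. □

**Proof of Lemma 1.** Write $w=\sum_{j\in B}c_{i,j}$. Consider the first operation that delivers a cargo of $B$, and suppose that it gives $p\in B$ to carrier $k$. Just before this operation, all of $B$ is undelivered. Thus carrier $i$, whether selected or not, has an available operation of price at most $w/b$. The operation performed therefore has price at most $w/b$. Because it delivers at most $b$ cargos, its total cost is at most $w$. Hence

$$f(p)\le w/b\qquad\text{and}\qquad c_{k,p}\le w.$$

Now let $q\in B-\{p\}$. If $q$ is delivered by the same operation, then $f(q)=f(p)\le 2w$. If it is delivered later, then *assignment*$(k)$ is available at that moment with price at most $c_{k,q}$, and (4) gives

$$f(q)\le c_{k,q}\le c_{k,p}+(c_{i,p}+c_{i,q})\le 2w.$$

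Therefore $\sum_{j\in B}f(j)\le w/b+2(b-1)w=\rho w$. □

For $b=1$, we have $\rho=1$ and GREEDY is optimal. The next theorem shows that $\rho$ is also the exact worst-case factor of GREEDY for every larger $b$.

**Theorem 2.** *For every integer $b\ge2$ and every $\epsilon>0$, there is an instance on the real line, with positive optimum, on which GREEDY costs at least $\rho-\epsilon$ times the optimum, however ties are broken.*

**Proof.** See Appendix A.

## 4. Conclusion

For the metric transportation problem with MQC, the guarantee of GREEDY follows from one inequality for sets of $b$ cargos. The inequality recovers the factor $2b$ of Lim, Wang, and Xu (2006) and lowers it to $2b-2+1/b$, which is exact for this heuristic. A smaller worst-case factor therefore requires a change in the algorithm, even when all carriers and customers lie on a line.

## Appendix A. Proof of the Tightness of the Approximation Factor

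**Proof of Theorem 2.** We build a chain of carriers in which GREEDY lets each carrier take a cargo that the next one needs. Fix an integer $T\ge2$, and define

$$u_1=0,\qquad u_{t+1}=2b\,u_t+1,\quad\text{for } 1\le t<T. \tag{6}$$

Place carriers $0,1,\dots,T$ at the points $a_0=0$ and $a_t=a_{t-1}+2u_t+1$ for $1\le t\le T$. Put $b$ cargos at $a_0$. In addition, for each $1\le t\le T$, put $b-1$ cargos at $a_t$ and one cargo $p_t$ at $a_{t-1}+u_t$. Thus $p_t$ is at distance $u_t$ from carrier $t-1$ and at distance $u_t+1$ from carrier $t$. Let $U=\sum_{t=1}^T u_t$.

First, we bound the optimum. Give carrier $0$ the first $b$ cargos, and give each carrier $t\ge1$ the $b-1$ cargos at $a_t$ together with $p_t$. This solution is feasible and costs $U+T$. The optimum is positive, because no carrier is located at $p_2$.

Second, we trace GREEDY. For $s\ge1$, every cargo other than the $b-1$ at $a_s$ is at distance at least $u_s+1$ from $a_s$. Hence, whenever it is available,

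$$\textit{selection}(s)\text{ has price at least }(u_s+1)/b. \tag{7}$$

Say that GREEDY is in *state* $t$ if the selected carriers are exactly $0,\dots,t-1$ and the delivered cargos are exactly those strictly to the left of $a_t$. Including $p_1$, there are $b+1$ cargos at $a_0$. By (7), GREEDY begins with *selection*$(0)$ and *assignment*$(0)$, both of price zero, and reaches state $1$.

In state $t<T$, the operation *selection*$(t)$ would deliver $p_{t+1}$ and the $b-1$ cargos at $a_t$. Its price is

$$u_{t+1}/b=2u_t+1/b.$$

Every assignment has price at least $a_t-a_{t-1}=2u_t+1$, which is larger because $b\ge2$. By (7), every available *selection*$(s)$ with $s>t$ has price at least $(u_{t+1}+1)/b$, which is also larger. So GREEDY performs *selection*$(t)$, pays $u_{t+1}$, and reaches state $t+1$.

In state $T$, only the $b-1$ cargos at $a_T$ remain. No selection is available, so each of them goes to carrier $T-1$ at cost $2u_T+1$. The greedy cost is therefore $U+(b-1)(2u_T+1)$.

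Finally, we let $T$ grow. Summing (6) gives

$$2b\,u_T=(2b-1)U+T-1.$$

Since $U\ge u_T\ge(2b)^{T-2}$, we have $T/U\to0$, and so $2u_T/U\to(2b-1)/b$. The ratio of the greedy cost to the optimum is at least

$$\frac{U+(b-1)(2u_T+1)}{U+T},$$

which tends to $1+(b-1)(2b-1)/b=\rho$. A sufficiently large $T$ gives the required instance. □
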